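# Spurious Minimizers or Half-Order Accuracy in Shock-Fitted Duct Design with Monotonically Smoothed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for the shock-fitted discretization of a one-dimensional duct design problem due to Cliff, Heinkenschloss, and Shenoy. The grid has $N$ cells on each side of the shock, and the lower control bound is zero. The target is a sufficiently narrow monotone smoothing of a flow whose Lipschitz control lies strictly between the bounds. However the smoothing depends on $N$, for large $N$ either there are at least $cN$ local minimizers whose shocks are misplaced by a fixed distance, or every stationary point has a design error of at least $cN^{-1/2}$. The same holds for every Tikhonov parameter, under an explicit condition that is satisfied when the true shock lies in the first half of the duct. The exponent is optimal. Without regularization, a suitable cubic smoothing makes all stationary points accurate to order $N^{-1/2}$. A narrower one makes the global minimizers accurate to order $N^{-1}$, but creates the spurious minimizers.

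**Key words** Optimal control, shock fitting, spurious local minimizers, lower error bounds.

**AMS subject classifications** 49M25, 49K15, 76N25

## 1 Introduction

If velocities are measured in units of the sonic speed, steady inviscid flow in a duct of area $A(x)$ is described by

$$(f(u))_x=q\,\psi(u),\qquad u(0)=u_{\rm in},\quad u(1)=u_{\rm out},\tag{1.1}$$

where

$$f(u)=u+1/u,\qquad \psi(u)=1/u-\bar\gamma u,\qquad q=A_x/A,\qquad \bar\gamma=\frac{\gamma-1}{\gamma+1},\quad\gamma>1.$$

This reduction of the Euler equations is due to Frank and Shubin [3]. The flow is supersonic up to a shock at $x=s$ and subsonic behind it, and $f(u)$ is continuous. The design problem asks for a control $0\le q\le M$ whose flow is closest in $L^2$ to a given target.

Cliff, Heinkenschloss, and Shenoy [2] treat $s$ as an unknown and attach the grid to it. Their constraints are then smooth. Their objective samples the target at moving nodes, so they also smooth the jump of the target, by inserting a cubic. They start their computations at the shock location of the target. They observe that the results can deteriorate when the grid is finer than the target data, and they recommend a grid that is coarse relative to these data. They also mention Tikhonov regularization as a way to speed up the iteration.

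We ask how far this method can be improved by choosing the smoothing and the regularization well. Let $h=1/(2N)$ be the mean cell width. The flow scheme is of first order. For an attainable target one would therefore like to recover the duct with error $O(h)$ from a problem without distant local minimizers. We show that no sufficiently narrow monotone smoothing achieves both. The deciding quantity is the largest fraction $\kappa$ of the jump that the smoothed target completes within a distance $h$.

- If $\kappa$ is close to one and the regularization is small, there are at least $cN$ local minimizers with shocks at a fixed distance from the true one (Theorem 6.2).
- Otherwise every stationary point has error at least $c\sqrt h$ (Theorem 6.1).

These statements hold for large $N$, with equally many cells on the two sides, when the true control is Lipschitz and lies strictly between $0$ and $M$. For a positive regularization parameter the second statement needs condition (2.2), which the test duct of [2] satisfies.

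For the cubic smoothing without regularization we prove matching upper bounds on the error. We also show that the first order conditions of the continuous problem, with the unsmoothed target, are satisfied only by the true design. Hence the continuous problem has no counterpart of the spurious minimizers.

Narducci, Grossman, and Haftka [7] studied numerically how the interaction of the shock with the grid affects the objective of this problem. Burkardt, Gunzburger, and Peterson [1] exhibited spurious minima of discretized functionals in a Navier–Stokes problem and discussed regularization as a remedy. For time dependent conservation laws, Giles and Ulbrich [5] proved convergence of discrete adjoints when a captured shock is spread over a growing number of cells; see also [8]. Shock tracking methods such as [10] recover high order for the flow itself.

In our setting the computed shock is perfectly sharp, and the loss comes from the objective. Its mechanism is thus different from the one behind the half-order accuracy of monotone difference schemes [9]. We know of no earlier lower bound for this shock-fitted design problem, either on the error or on the number of local minimizers. Our general tools are standard: the Fritz John theorem [6] and the pairing of the co-state with the state error.

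## 2 The Reference Flow and Its Smoothings

Let $1<u_{\rm in}<1/u_{\rm out}<\bar\gamma^{-1/2}$, and put $F_{\rm in}=f(u_{\rm in})$ and $F_{\rm out}=f(u_{\rm out})$. Then $2<F_{\rm in}<F_{\rm out}$. For $F\in[F_{\rm in},F_{\rm out}]$ the equation $f(u)=F$ has the roots $U_L(F)>1$ and $U_R(F)=1/U_L(F)$. They are smooth in $F$, and

$$f'(U_L)>0>f'(U_R),\qquad 0<\psi(U_L)<\psi(U_R).$$

The following assumption is in force throughout.

**Assumption 2.1** *The function $q^d$ is Lipschitz, and $0<q^d<M$ on $[0,1]$. Problem (1.1) with $q=q^d$ has a solution $u^d$ that is supersonic on $[0,s_*]$ and subsonic on $(s_*,1]$, where $0<s_*<1$.*

The flux $F^d=f(u^d)$ is Lipschitz and increasing. We write $u_\pm=u^d(s_*\pm)$ and $D=u_--u_+$, and we let $\chi$ be the indicator function of $(s_*,1]$. Define

$$\Phi(u)=-\ln u-\frac{\ln(1-\bar\gamma u^2)}{\gamma-1},\qquad G=\Phi\circ U_L-\Phi\circ U_R .$$

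Since $\Phi'=f'/\psi$, both $\Phi\circ U_L$ and $\Phi\circ U_R$ have the positive derivative $1/\psi$. Away from the shock, (1.1) reads $(\Phi(u))_x=q$. Hence the logarithmic area $Q^d(x)=\int_0^xq^d$ satisfies

$$Q^d(x)=\Phi(u^d(x))-\Phi(u_{\rm in})+\chi(x)\,G(F^d(s_*)).\tag{2.1}$$

For the error bound with a positive regularization parameter we shall require

$$(1-s_*)\,\psi(u_+)>s_*\,\psi(u_-).\tag{2.2}$$

The quotient $\psi(u_+)/\psi(u_-)>1$ is the pressure ratio of the shock. In particular, (2.2) holds if $s_*\le1/2$.

The function $w=u^d+D\chi$ is Lipschitz, and its derivative has bounded variation. We fix a constant $K$.

**Definition 2.2** A *monotone smoothing* of $u^d$ is a function $z=\tilde w-DS$, where $\tilde w,S\in C^1([0,1])$, $S$ is nondecreasing, $0\le S\le1$, and

$$\|\tilde w'\|_\infty+\operatorname{Var}(\tilde w')\le K,\qquad \|\tilde w-w\|_\infty\le K\int_0^1(S-\chi)^2dx .$$

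Its *width* is $\varepsilon=\int_0^1|S-\chi|\,dx$.

No shape is prescribed for $S$, and $S'$ need not obey any bound. For suitable $K$ the definition covers convolution of $u^d$, extended by constants, with the small dilates of any continuous probability density with finite first moment.

It also covers the construction of [2], applied to the exact flow. There $u^d$ is replaced on $[s_*-\beta/2,s_*+\beta/2]$ by its cubic Hermite interpolant. On this interval $\tilde w$ is the Hermite interpolant of $w$, and

$$S=3t^2-2t^3,\qquad t=\tfrac12+(x-s_*)/\beta .$$

We call this the *cubic smoothing of length $\beta$*. Its width is $3\beta/16$.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\gamma$, $M$, $K$, and the reference flow. They never depend on $N$, on the regularization parameter, or on the particular smoothing.

## 3 The Shock-Fitted Design Problem

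Given $s\in(0,1)$, divide each of $[0,s]$ and $[s,1]$ into $N$ equal cells. Let $h_i$ and $x_i$, $1\le i\le2N$, be their widths and midpoints, and put $x_0=0$, $x_{2N+1}=1$. Then

$$h_i\le 2h,\qquad x_{N+1}-x_N=h=\frac1{2N}.$$

The node velocity $V_i=dx_i/ds$ does not depend on $s$. It equals $x_i/s$ for $i\le N$ and $(1-x_i)/(1-s)$ for $i>N$.

Write $F_i=f(u_i)$, with $u_0=u_{\rm in}$ and $u_{2N+1}=u_{\rm out}$. For a monotone smoothing $z$ and a parameter $\rho\ge0$ we minimize

$$J=\frac12\sum_{i=1}^{2N}h_i\,(u_i-z(x_i))^2+\frac{\rho}{2N}\sum_{i=1}^{2N}q_i^2\tag{3.1}$$

over $(u,s,q)$, subject to $0\le q_i\le M$ and

$$\begin{aligned}F_i-F_{i-1}&=h_iq_i\psi(u_i),& u_i&>1, &&1\le i\le N,\\ F_{N+1}&=F_N,\\ F_{i+1}-F_i&=h_iq_i\psi(u_i),& 0<u_i&<1, &&N<i\le2N.\end{aligned}\tag{3.2}$$

This is problem (6.7) of [2] with $N_L=N_R=N$, $q_{\rm low}=0$, and $q_{\rm upp}=M$, together with the regularization described in Section 7 of [2]. The inequalities in (3.2) are the branch conditions (6.12), (6.13) of that paper. They are strict, so our local minimizers remain local minimizers if these conditions are dropped.

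Let $U_i=U_L$ for $i\le N$ and $U_i=U_R$ for $i>N$. We regard $q$ as a piecewise constant function, and put $Q(x)=\int_0^xq=\ln(A(x)/A(0))$. The *design error* is

$$E=|s-s_*|+\|Q-Q^d\|_\infty .$$

We also use

$$\theta=|s-s_*|,\qquad d=\max_i|F_i-F^d(x_i)|.$$

Let $\mathcal W$ be the set of indices with $U_i(F^d(x_i))\ne u^d(x_i)$. These indices are consecutive, their nodes lie between $s$ and $s_*$, and

$$\sum_{i\in\mathcal W}h_i=\theta+O(h),\qquad \sum_{i=1}^{2N}h_i\,|z(x_i)-u^d(x_i)|\le C(\varepsilon+h).\tag{3.3}$$

The second estimate holds because $|S-\chi|$ has variation at most $2$.

**Lemma 3.1** *(i) Every feasible point satisfies $F_{\rm in}\le F_1\le\dots\le F_{2N}\le F_{\rm out}$ and*

$$E+h\asymp d+\theta+h.$$

*(ii) If $|s-s_*|$ and $h$ are small, there is a feasible point with shock location $s$.*

*(iii) Every feasible point satisfies $J\ge c\theta-C(\varepsilon+h)$. For small $h$ we have $\inf J\le C(\varepsilon+h+\rho)$.*

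**Proof:** (i) Suppose that $u_{i-1}<\bar\gamma^{-1/2}\le u_i$ for some $i\le N$. Then the left side of the $i$th equation is positive and the right side is not. By induction $\psi(u_i)>0$ for $i\le N$, and the same is clear for $i>N$. Thus the $F_i$ are nondecreasing, and $u_i=U_i(F_i)$.

By Taylor's formula,

$$h_iq_i+O(h_i^2)=\begin{cases}\Phi(u_i)-\Phi(u_{i-1}),&i\le N,\\ \Phi(u_{i+1})-\Phi(u_i),&i>N.\end{cases}\tag{3.4}$$

Summation gives the first of the following identities. The second follows from (2.1) and the Lipschitz continuity of $G\circ F^d$.

$$\begin{aligned}Q(x_i)&=\Phi(U_i(F_i))-\Phi(u_{\rm in})+\mathbf 1_{i>N}\,G(F_N)+O(h),\\ Q^d(x_i)&=\Phi(U_i(F^d(x_i)))-\Phi(u_{\rm in})+\mathbf 1_{i>N}\,G(F^d(x_N))+O(\theta+h).\end{aligned}$$

Subtracting them gives $E\le C(d+\theta+h)$. The functions $\Phi\circ U_i$ are bi-Lipschitz. Using the difference first for $i\le N$ and then for $i>N$, we also obtain $d\le C(E+h)$.

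(ii) Take $F_i=F^d(is_*/N)$ for $i\le N$ and $F_i=F^d(s_*+(i-N-1)(1-s_*)/N)$ for $i>N$. Then (3.2) holds with $q_i=q^d(x_i)+O(\theta+h)\in(0,M)$.

(iii) For $i\in\mathcal W$ the values $u_i$ and $u^d(x_i)$ lie on different branches, so $|u_i-u^d(x_i)|\ge c$. The lower bound now follows from (3.3). For the upper bound use (3.3) and the point from (ii) with $s=s_*$, for which $d=O(h)$. □

In particular, the feasible points with $s$ in a compact subinterval of $(0,1)$ form a compact set. By (iii), global minimizers exist when $\varepsilon+h+\rho$ is small.

## 4 Optimality Conditions

We use the $F_i$ as state variables. Let $p_j$, $0\le j\le2N$, be the multiplier of the equation that links $F_j$ and $F_{j+1}$. The multiplier belonging to cell $i$ is then $\lambda_i=p_{i-1}$ for $i\le N$ and $\lambda_i=p_i$ for $i>N$. The Lagrange function is

$$L=\mu J+\sum_{i=1}^{2N}\lambda_ih_iq_i\psi(u_i)-\sum_{j=0}^{2N}p_j(F_{j+1}-F_j).$$

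Differentiation with respect to $F_i$ gives

$$p_i-p_{i-1}=-h_i(\mu r_i+b_i\lambda_i),\qquad r_i=\frac{u_i-z(x_i)}{f'(u_i)},\quad b_i=\frac{q_i\psi'(u_i)}{f'(u_i)}.\tag{4.1}$$

The conditions for the controls are

$$\mu\rho q_i+Nh_i\lambda_i\psi(u_i)\ \begin{cases}\le0&\text{if }q_i>0,\\ \ge0&\text{if }q_i<M.\end{cases}\tag{4.2}$$

With $H_i=\frac\mu2(u_i-z(x_i))^2+\lambda_iq_i\psi(u_i)$, the derivative with respect to $s$ is

$$\Lambda=\frac1N\sum_{i\le N}H_i-\frac1N\sum_{i>N}H_i+\mu\sum_ih_iV_i\,(z(x_i)-u_i)\,z'(x_i).\tag{4.3}$$

An *extremal* is a feasible point together with multipliers $(\mu,p)\neq0$, $\mu\ge0$, that satisfy (4.1) and (4.2). It is a *stationary point* if also $\Lambda=0$. By the Fritz John theorem [6], every local minimizer is stationary. Under an additional constraint $s_1\le s\le s_2$ with $s_1<s_2$, a minimizer is an extremal with $\Lambda\ge0$ if $s=s_1$, and with $\Lambda\le0$ if $s=s_2$.

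From now on $h$ is small. Define integrating factors by $\pi_0=1$ and

$$\pi_i=(1-h_ib_i)\,\pi_{i-1}\quad(i\le N),\qquad \pi_i=\frac{\pi_{i-1}}{1+h_ib_i}\quad(i>N).$$

Then $\pi_i\asymp1$ and $\pi_i-\pi_{i-1}=O(h_i)$. In terms of $\sigma_j=p_j/\pi_j$, equation (4.1) becomes

$$\sigma_{i-1}-\sigma_i=\mu\,a_ih_ir_i,\tag{4.4}$$

where $a_i=1/\pi_i$ for $i\le N$ and $a_i=1/\pi_{i-1}$ for $i>N$.

**Lemma 4.1** *If $\theta+h$ is small, every extremal has $\mu>0$.*

**Proof:** If $\mu=0$, then $\sigma$ is a nonzero constant. By (4.2), either $q\equiv0$ or $q\equiv M$. The first case contradicts $F_{\rm in}<F_{\rm out}$. In the second case, summing (3.4) from the inlet gives $F_N\ge F^d(s_*)+c$, and summing from the outlet gives $F_{N+1}\le F^d(s_*)-c$. This contradicts $F_N=F_{N+1}$. □

Whenever Lemma 4.1 applies, we normalize $\mu=1$.

We turn to the continuous problem with the exact target and $\rho=0$. A *continuous extremal* consists of a location $s\in[0,1]$, a control $0\le q\le M$, Lipschitz functions $F$ and $p$, and a number $\mu\ge0$, with $(\mu,p)\ne0$. We require that $F$ increase weakly from $F_{\rm in}$ to $F_{\rm out}$ and that, almost everywhere,

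$$F'=q\psi(u),\qquad p'=-\frac{\mu(u-u^d)+pq\psi'(u)}{f'(u)},\qquad pq=M\min(p,0).\tag{4.5}$$

Here $u=U_L(F)$ on $(0,s)$ and $u=U_R(F)$ on $(s,1)$. These are the state equation and conditions (5.4)–(5.6), (5.11), (5.12) of [2], written in the physical coordinate. In this coordinate the co-state is continuous, as Giles and Pierce [4] pointed out.

Put

$$H_{L,R}=\frac\mu2\,(U_{L,R}(F)-u^d)^2+M\min(p,0)\,\psi(U_{L,R}(F)).$$

On $(0,s)$ let $H=H_L$ and $V=x/s$. On $(s,1)$ let $H=H_R$ and $V=(1-x)/(1-s)$. Since $M(\min(p,0))'=qp'$ almost everywhere, (4.5) yields

$$H'=\mu\,(u^d-u)\,(u^d)'\quad\text{a.e.}\tag{4.6}$$

Moreover, $H$ is Lipschitz apart from jumps at $s$ and $s_*$. For $s\ne s_*$, integration by parts gives

$$\int_0^1\big[H_L(s\xi)-H_R(1-(1-s)\xi)\big]d\xi+\int_0^1VH'\,dx+V(s_*)\big[H(s_*+)-H(s_*-)\big]=H_L(s)-H_R(s).\tag{4.7}$$

This also holds for $s=0$ and $s=1$. The left side is the continuous version of (4.3). Thus for $s\neq s_*$ the remaining optimality condition, (5.7) in [2], takes the form $H_L(s)=H_R(s)$.

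**Theorem 4.2** *A continuous extremal with $s\ne s_*$ has $H_L(s)\ne H_R(s)$. A continuous extremal with $s=s_*$ has $q=q^d$.*

**Proof:** With $v=U_L(F(s))$ we have

$$H_L(s)-H_R(s)=\mu\Big(v-\frac1v\Big)\Big(\frac{F(s)}2-u^d(s)\Big)+M\min(p(s),0)\big(\psi(v)-\psi(1/v)\big).\tag{4.8}$$

The last term is nonnegative.

If $\mu=0$, then $p$ has no zero. Since $q\equiv0$ is infeasible, $p<0$ and $q\equiv M$. Then (4.8) is positive, and $s=s_*$ is excluded as in Lemma 4.1.

Now let $\mu=1$. If $s>s_*$, then $F(s)/2>1>u^d(s)$, and (4.8) is positive.

Suppose that $s\le s_*$. The function $\sigma=p\psi(u)$ satisfies $\sigma'=-(u-u^d)/\Phi'(u)$ on each side of $s$. On $(0,s)$ and on $(s_*,1)$, the function $e=\Phi(u)-\Phi(u^d)$ has the sign of $\Delta=F-F^d$, and

$$(\sigma e)'=-\frac{e\,(u-u^d)}{\Phi'(u)}+\sigma(q-q^d)\le-ce^2 .$$

Since $e$ vanishes at the inlet and at the outlet,

$$(\sigma e)(s-)\le-c\int_0^se^2dx,\qquad(\sigma e)(s_*+)\ge c\int_{s_*}^1e^2dx .$$

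Consequently

$$\Delta(s)\ne0\ \Rightarrow\ p(s)\Delta(s)<0,\qquad\quad\Delta(s_*)\ne0\ \Rightarrow\ p(s_*)\Delta(s_*)>0.\tag{4.9}$$

For $s=0$ the first implication holds because $\Delta(0)=0$. If $s=s_*$, then (4.9) forces $\Delta(s)=0$. Hence $e\equiv0$ and $q=q^d$.

Let $s<s_*$, and assume that $p(s)\le0$. On $(s,s_*)$ we have $u<1<u^d$, so $\sigma'<0$. Thus $p(s_*)<0$, and $q=M$ on this interval. By (4.9), $\Delta(s)\ge0\ge\Delta(s_*)$. However, $\Delta$ is $C^1$ on $[s,s_*]$, and at each of its zeros

$$\Delta'=M\psi(U_R(F))-q^d\psi(U_L(F))>0 .$$

This is a contradiction. Therefore $p(s)>0$, and (4.9) gives $\Delta(s)\le0$. It follows that $F(s)/2<v\le u^d(s)$, and (4.8) is negative. □

## 5 Extremals Near the Reference Shock

The next lemma shows that displacing the shock by $\theta$ weakens it by an amount of order $\sqrt\theta$. It also isolates the part of $\Lambda$ that depends on the position of the nodes within the smoothed jump.

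**Lemma 5.1** *Put $\ell=\theta+\varepsilon+h$. If $\ell$ is sufficiently small and $\rho\le\ell^2$, every extremal satisfies*

$$d\le C\sqrt\ell,\qquad\max_j|p_j|\le C\ell,\tag{5.1}$$

$$\Lambda=D\sum_ih_iV_i\,(u_i-z(x_i))\,S'(x_i)+O(\ell).\tag{5.2}$$

*If in addition $\varepsilon+h\le\theta^2$, then*

$$c\sqrt\theta\le F^d(s_*)-F_N\le C\sqrt\theta.\tag{5.3}$$

**Proof:** Since $s$ is close to $s_*$, we have $h_i\asymp h$ and $\mu=1$.

(i) *An energy inequality.* For $0\le i\le2N+1$ set

$$e_i=\zeta_i\big[\Phi(u_i)-\Phi(U_i(F^d(x_i)))\big].$$

By the mean value theorem, the bracket equals $t_i(F_i-F^d(x_i))$ with $t_i\asymp1$. We choose $\zeta_i=1$ for $i\le N$ and $\zeta_i=t_N/t_{N+1}$ for $i>N$. Then

$$e_0=e_{2N+1}=0,\qquad\max_i|e_i|\asymp d,\qquad|e_{j+1}-e_j|\le Ch .$$

For $j=N$ the last estimate follows from $F_N=F_{N+1}$ and the choice of $\zeta_i$.

Call $j$ *regular* if $[x_j,x_{j+1}]$ does not meet the closed interval between $s$ and $s_*$. All but $O(\ell/h)$ indices are regular. For regular $j$, let $i$ be the cell whose equation links $F_j$ and $F_{j+1}$, so that $\lambda_i=p_j$. By (3.4),

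$$e_{j+1}-e_j=\zeta_i\Big(h_iq_i-\int_{x_j}^{x_{j+1}}q^d\,dx\Big)+O(h^2),$$

where $x_{j+1}-x_j$ is $h_i$ or $h_i/2$. If $\sigma_j>0$, then (4.2) gives $q_i=0$, and this increment is at most $-ch$. If $\sigma_j<-C\rho$, then $q_i=M$, and the increment is at least $ch$. Hence for all regular $j$,

$$\sigma_j(e_{j+1}-e_j)\le-ch|\sigma_j|+Ch\rho.\tag{5.4}$$

Next, split the residual as

$$r_i=\frac{u_i-U_i(F^d(x_i))}{f'(u_i)}+g_i+\tilde g_i,$$

where

$$g_i=\frac{U_i(F^d(x_i))-u^d(x_i)}{f'(u_i)},\qquad\tilde g_i=\frac{u^d(x_i)-z(x_i)}{f'(u_i)} .$$

The first term has the sign of $e_i$ and is comparable to it. We have $g_i=0$ for $i\notin\mathcal W$. For $i\in\mathcal W$ the numerator and the denominator of $g_i$ have the same sign, on either branch. So $g_i$ is positive there, and $g_i\asymp1$. By (3.3), $h\sum|\tilde g_i|\le C(\varepsilon+h)$.

Summation by parts and (4.4) give

$$\sum_{j=0}^{2N}\sigma_j(e_{j+1}-e_j)=\sum_{i=1}^{2N}a_ih_ir_ie_i .$$

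Put $T=h\sum e_i^2+h\sum|\sigma_j|$ and $P=\max|\sigma_j|$. With (5.4) we obtain

$$cT\le-\sum_{i\in\mathcal W}a_ih_ig_ie_i+C\big((\varepsilon+h)d+\ell P+\rho\big).\tag{5.5}$$

(ii) *Proof of (5.1).* By (5.5), $T\le C\ell(d+P+\ell)$. Consider a block of $\lceil\sqrt\ell/h\rceil$ consecutive indices. On it $e$ varies by $O(\sqrt\ell)$, and by (4.4) $\sigma$ varies by $O(\sqrt\ell\,d+\ell)$. Average over blocks that contain the maxima of $|e|$ and $|\sigma|$. This gives

$$d^2+P\le C\big(T/\sqrt\ell+\sqrt\ell\,d+\ell\big)\le C\big(\sqrt\ell\,(d+P)+\ell\big).$$

For small $\ell$ it follows that $d^2+P\le C\ell$.

(iii) *Proof of (5.2).* The splitting of $r_i$ shows that $N^{-1}\sum|H_i|\le C(d^2+\ell+P)=O(\ell)$. In the last sum of (4.3) write $z'=\tilde w'-DS'$. By (4.4), the part containing $\tilde w'$ equals

$$\sum_i(\sigma_i-\sigma_{i-1})\,\frac{V_i\,f'(u_i)\,\tilde w'(x_i)}{a_i}.$$

The fraction is uniformly bounded and has uniformly bounded variation in $i$. Summation by parts bounds this sum by $CP=O(\ell)$. The remaining part is the sum in (5.2).

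(iv) *Proof of (5.3).* Now $\ell\asymp\theta$, and the upper bound follows from (5.1). Let

$$R=\sum_{i\in\mathcal W}a_ih_ig_i\asymp\theta .$$

By (4.4), $\sigma$ drops across $\mathcal W$ by $R+O(\theta^{3/2})$. Thus $|\sigma_j|\ge c\theta$ at one of the two ends of $\mathcal W$. On moving a distance $t$ outward from that end, $\sigma$ changes by at most $C(t\sqrt\theta+\theta^2)$. Hence $|\sigma|\ge c\theta/2$ over a distance $c'\sqrt\theta$, and so $T\ge c\,\theta^{3/2}$.

On $\mathcal W$ we have $e_i=e_N+O(\theta)$. Therefore (5.5) yields

$$c\,\theta^{3/2}\le-Re_N+C\theta^2 .$$

For small $\theta$ this means $e_N\le-c\sqrt\theta$. Since $F^d(x_N)=F^d(s_*)+O(\theta)$, the lower bound follows. □

## 6 The Lower Bounds

The largest fraction of the jump that is completed within a distance $h$ is

$$\kappa=\max_{0\le y\le1-h}\big(S(y+h)-S(y)\big)\in[0,1].$$

We first treat the case in which the jump does not fit between the two nodes next to the shock, or the regularization is appreciable.

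**Theorem 6.1** *There are $c,\varepsilon_0,N_0>0$ with the following property. Let $N\ge N_0$, and let $z$ be a monotone smoothing of width $\varepsilon\le\varepsilon_0$. Suppose that $\rho=0$, or that $\rho>0$ and (2.2) holds. Then every extremal satisfies*

$$E+h\ge c\,\min\Big\{1,\ \sqrt{(1-\kappa)h+\rho}\Big\}.$$

**Proof:** Put $\varepsilon_2=\int_0^1(S-\chi)^2dx\le\varepsilon$ and $\nu=E+h+\varepsilon_2$. Below we choose first a large constant $B$ and then a small constant $\nu_0$. We take $\varepsilon_0\le\nu_0/2$. If $\nu>\nu_0$, then $E+h\ge\nu_0/2$, and there is nothing to prove.

So let $\nu\le\nu_0$, and set $\omega=B\nu$. Then $\mu=1$ and $h_i\asymp h$, and Lemma 3.1 gives $d\le C\nu$.

Since $\|Q-Q^d\|_\infty\le\nu$, the mean of $q$ over each of the intervals $[s_*-2\omega,s_*-\omega]$ and $[s_*+\omega,s_*+2\omega]$ is $q^d(s_*)+O(1/B+\omega)$. Hence there are a cell $j\le N$ meeting the first interval and a cell $k>N$ meeting the second such that

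$$q_j\ge q^d(s_*)-C(1/B+\omega)>0,\qquad q_k\le q^d(s_*)+C(1/B+\omega)<M.$$

By (4.2),

$$p_{j-1}\le-\frac{\rho\,q_j}{s\,\psi(u_j)},\qquad p_k\ge-\frac{\rho\,q_k}{(1-s)\,\psi(u_k)}.$$

For $j\le i\le N$ we have $u_i=u_-+O(\omega)$, and for $N<i\le k$ we have $u_i=u_++O(\omega)$. Also $\pi_k/\pi_{j-1}=1+O(\omega)$. Summing (4.4), we find

$$\sum_{i=j}^ka_ih_ir_i\le-\frac{\rho\,q^d(s_*)}{\pi_k}\left[\frac1{s_*\psi(u_-)}-\frac1{(1-s_*)\psi(u_+)}-C\Big(\frac1B+\omega\Big)\right]\le-c\rho.\tag{6.1}$$

For $\rho=0$ the last step is trivial. For $\rho>0$ it follows from (2.2), once $B$ is large and $\nu_0$ is small. We now fix $B$, so that $\omega\asymp\nu$.

Let $m_i=S(x_i)$ for $i\le N$ and $m_i=1-S(x_i)$ for $i>N$. For $j\le i\le k$ we have $z(x_i)=u_--DS(x_i)+O(\omega)$. Taking the sign of $f'$ on each branch into account, we get $r_i\ge cm_i-C\omega$. Thus (6.1) implies

$$\Gamma+\rho\le C\nu^2,\qquad\text{where }\Gamma=h\sum_{i=j}^km_i.\tag{6.2}$$

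Since $x_{N+1}-x_N=h$,

$$\Gamma\ge h(m_N+m_{N+1})\ge(1-\kappa)h .$$

It remains to show that $\nu\le C(E+h)$. The $m_i$ are nondecreasing for $i\le N$ and nonincreasing for $i>N$. Hence $\Gamma\ge c\omega(m_j+m_k)$, and (6.2) gives $m_j+m_k\le C\nu$. So $|S-\chi|\le C\nu$ outside $[x_j,x_k]$. By the same monotonicity,

$$\int_{x_j}^{x_k}|S-\chi|\,dx\le\theta+\int_{x_j}^sS\,dx+\int_s^{x_k}(1-S)\,dx\le\theta+h+C\Gamma .$$

Therefore $\varepsilon_2\le E+h+C\nu^2$, and $\nu\le2(E+h)+C\nu^2$. For small $\nu_0$ we conclude that $\nu\le4(E+h)$. □

We now treat the case in which almost all of the jump does fit between two nodes. As $s$ varies, the nodes cross the jump one at a time. By (5.3), the velocity at such a node lies strictly between $u_+$ and $u_-$. Its residual therefore passes through zero during the crossing. The following proof shows that each crossing produces a local minimizer.

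**Theorem 6.2** *There are $c,\eta,\rho_0,\varepsilon_0,N_0>0$ with the following property. Let $N\ge N_0$ and $0\le\rho\le\rho_0$, and let $z$ be a monotone smoothing with $\varepsilon\le\varepsilon_0$ and $\kappa\ge1-\eta$. Then (3.1), (3.2) has at least $cN$ local minimizers with distinct shock locations. All of them satisfy $|s-s_*|\ge c$, and none is a global minimizer.*

**Proof:** We choose, in this order, a small $\delta_0$, a large integer $n$, a number $\eta$ that is small compared with $(2^{-n}\delta_0)^2$, and finally $\rho_0,\varepsilon_0,N_0$. The constants $c,C,c_1$ in this proof do not depend on these choices. Assume first that $s_*\le1/2$.

(i) *Choice of a scale.* Let $Y=[y,y+h]$ be an interval on which $S$ increases by at least $1-\eta$. Then

$$S(y)\le\eta,\qquad S(y+h)\ge1-\eta,\qquad\int_{[0,1]\setminus Y}S'\,dx\le\eta.\tag{6.3}$$

As $\eta\le1/2$, all points of $Y$ are within $2\varepsilon+h$ of $s_*$.

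Consider an extremal with $s<s_*$, small $\theta$, and $\varepsilon+h+\rho\le\theta^2$. If $x_i\in Y$, then $i>N$ and $F_i=F_N+O(\theta)$. Moreover $z(x_i)=u_++D(1-S(x_i))+O(\theta^2)$. Since $U_R'<0$, (5.3) shows that

$$u_i-z(x_i)=D\big[\tau_i-(1-S(x_i))\big],\qquad c_1\sqrt\theta\le\tau_i\le C\sqrt\theta.\tag{6.4}$$

The $n$ sets $\{x:\delta<1-S(x)<2\delta\}$ with $\delta=2^{-k}\delta_0$, $1\le k\le n$, are disjoint subintervals of $Y$. One of them has length at most $h/n$. Call it $I$, and let $\delta$ be its level. The interval $I'=\{x:1/4<S(x)<1/2\}$ also lies in $Y$, to the left of $I$.

Put $\theta_1=(3\delta/c_1)^2$, and restrict the shock to

$$s_*-2\theta_1\le s\le s_*-\theta_1.\tag{6.5}$$

The number $\theta_1$ has a positive lower bound that does not depend on $S$ or $N$. We can therefore choose $\rho_0,\varepsilon_0,N_0$ so that $\varepsilon+h+\rho\le\theta_1^2$. For small $\delta_0$, (6.4) then gives

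$$u_i-z(x_i)\ge D\delta\quad\text{if }x_i\in I,\qquad u_i-z(x_i)\le-D/4\quad\text{if }x_i\in I'.\tag{6.6}$$

(ii) *Nodes that cross the jump.* For $i>N$ we have $x_i(s)=1-V_i(1-s)$, with $V_i=(2N-i+\frac12)/N$. As $s$ runs through (6.5), this node crosses all of $Y$ provided that

$$\frac{1-y}{1-s_*+2\theta_1}\le V_i\le\frac{1-y-h}{1-s_*+\theta_1}.$$

These inequalities describe a subinterval of $(1/2,1)$ of length at least $c\theta_1$. So at least $c\theta_1N$ nodes cross $Y$.

Fix such a node $i$, and let $\Pi_i=\{s:x_i(s)\in Y\}$. This interval has length at most $2h$. Only nodes behind the shock can lie in $Y$, and their spacing is $(1-s)/N>h$. Hence $Y$ never contains two nodes, and the intervals $\Pi_i$ are disjoint. Set

$$Z(s)=\sum_{j\ne i}V_j\,S'(x_j(s)).$$

As $s$ runs through $\Pi_i$, each node $j\ne i$ sweeps an interval of length at most $2h$ outside $Y$. The nodes are at least $ch$ apart, so these intervals have bounded overlap. By (6.3),

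$$\int_{\Pi_i}Z(s)\,ds\le C\eta.$$

(iii) *A change of sign.* In the range (6.5) we have $\ell\le C\delta^2$. By (5.2) and (6.6), every extremal with shock location $s$ satisfies

$$\begin{aligned}\Lambda&\ge ch\delta\,V_iS'(x_i(s))-ChZ(s)-C\delta^2&&\text{if }x_i(s)\in I,\\ -\Lambda&\ge ch\,V_iS'(x_i(s))-ChZ(s)-C\delta^2&&\text{if }x_i(s)\in I'.\end{aligned}$$

The right sides depend on the extremal only through $s$. We integrate them over the respective ranges of $s$, which have lengths at most $2h/n$ and $2h$. Since $\int_IS'=\delta$ and $\int_{I'}S'=1/4$, the integrals are at least

$$h\,(c\delta^2-C\eta-C\delta^2/n)\qquad\text{and}\qquad h\,(c/4-C\eta-C\delta^2).$$

Both numbers are positive by the choice of $\delta_0$, $n$, and $\eta$. Hence there are $s_1<s_2$ in $\Pi_i$ such that $\Lambda<0$ for every extremal at $s_1$, and $\Lambda>0$ for every extremal at $s_2$.

By Lemma 3.1, $J$ attains its minimum over the feasible points with $s_1\le s\le s_2$. The Fritz John conditions exclude $s=s_1$ and $s=s_2$. Thus the minimizer is a local minimizer of (3.1), (3.2), and we obtain one in each $\Pi_i$. By Lemma 3.1(iii), its objective value is at least $c\theta_1-C\theta_1^2$, whereas $\inf J\le C\theta_1^2$. So it is not a global minimizer.

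(iv) *The case $s_*>1/2$.* Use the range $s_*+\theta_1\le s\le s_*+2\theta_1$. The nodes in $Y$ now have $i\le N$ and $x_i=V_is$, and their spacing is $s/N>h$. They cross $Y$ if $(y+h)/(s_*+2\theta_1)\le V_i\le y/(s_*+\theta_1)$. Since $U_L'>0$, (5.3) gives

$$u_i-z(x_i)=-D\,[\tau_i-S(x_i)]$$

in place of (6.4), with the same bounds for $\tau_i$. Select $I$ among the sets $\{\delta<S<2\delta\}$, and take $I'=\{1/2<S<3/4\}$. The estimates in (iii) then hold with $\Lambda$ replaced by $-\Lambda$. As $I$ now lies to the left of $I'$, we again find $s_1<s_2$ with the required signs. □

The two theorems combine to give our main result.

**Corollary 6.3** *There are $c,\varepsilon_0,N_0>0$ with the following property. Let $N\ge N_0$, and let $z$ be any monotone smoothing of width at most $\varepsilon_0$. Let $\rho=0$, or let $\rho>0$ be arbitrary and assume (2.2). Then at least one of the following holds:*

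*(a) There are at least $cN$ nonglobal local minimizers with $|s-s_*|\ge c$.*

*(b) Every stationary point has $E\ge cN^{-1/2}$.*

**Proof:** If $\kappa\ge1-\eta$ and $\rho\le\rho_0$, apply Theorem 6.2. Otherwise $(1-\kappa)h+\rho\ge\eta h$ for large $N$, and Theorem 6.1 gives $E\ge c\sqrt{\eta h}-h$. □

## 7 The Cubic Smoothing

We now show that the exponent in Corollary 6.3 is optimal and that neither alternative can be omitted. For the cubic smoothing of length $\beta$,

$$\kappa=1\quad\text{if }\beta\le h,\qquad\kappa=\frac32\,\frac h\beta-\frac12\Big(\frac h\beta\Big)^3<1\quad\text{if }\beta>h.\tag{7.1}$$

**Theorem 7.1** *Let $\rho=0$, and let $z$ be the cubic smoothing of length $\beta$. There are $B,C,\beta_0,N_0>0$ such that the following holds for $N\ge N_0$.*

*(i) If $0<\beta\le h$, every global minimizer has $E\le Ch$.*

*(ii) If $Bh\le\beta\le\beta_0$, every stationary point has $|s-s_*|\le\beta/2$ and $E\le C\sqrt\beta$.*

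**Proof:** (i) Choose $s$ so that $(x_N+x_{N+1})/2=s_*$. Then $\theta\le h$, and $z(x_i)=U_i(F^d(x_i))$ for all $i$. Let $\Delta=F^d(x_{N+1})-F^d(x_N)=O(h)$. Set $F_i=F^d(x_i)$ for $i\le N$, and

$$F_i=F^d(x_i)-\Delta\,\max\Big\{0,\ 1-\frac{i-N-1}n\Big\}\qquad\text{for }i>N.$$

Then $F_N=F_{N+1}$. The controls determined by (3.2) are $q^d(x_i)/2+O(h)$ in the first and the last cell, and $q^d(x_i)+O(h+1/n)$ in the others. For a large fixed $n$ this point is feasible, and $J\le Ch^3$.

A global minimizer therefore has $J\le Ch^3$. By Lemma 3.1(iii) it has $\theta\le Ch$. So $h_i\asymp h$, and $|u_i-z(x_i)|\le Ch$ for all $i$. Apart from a bounded number of nodes near $s_*$, we have $z(x_i)=U_i(F^d(x_i))$, and hence $|F_i-F^d(x_i)|\le Ch$. The increments of $F_i-F^d(x_i)$ are $O(h)$, so this bound extends to the remaining nodes. Lemma 3.1(i) gives $E\le Ch$.

(ii) Let $B\ge8$. We first exclude $\beta/2<\theta\le\theta_2$, where $\theta_2$ is a small constant. In this range $\ell\asymp\theta$, and the interval on which the cubic is used lies on one side of $s$. If $s<s_*$, then (5.1) gives

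$$u_i-z(x_i)=-D(1-S(x_i))+O(\sqrt\theta)$$

at the nodes in this interval. The node spacing is at most $\beta/4$, so

$$\sum_ih_iS'(x_i)\le C,\qquad\sum_ih_i(1-S(x_i))S'(x_i)\ge c.$$

Since $V_i\asymp1$ at these nodes, (5.2) yields $\Lambda\le-c+C\sqrt\theta<0$. If $s>s_*$, then $u_i-z(x_i)=DS(x_i)+O(\sqrt\theta)$, and in the same way $\Lambda>0$.

Next we exclude $\theta\ge\theta_2$ for large $B$ and small $\beta_0$. If this were impossible, there would be a sequence of stationary points with $\theta\ge\theta_2$, $\beta\to0$, and $h/\beta\to0$. Normalize the multipliers by $\mu+\max|p_j|=1$. Interpolate the values $p_0,\dots,p_{2N}$ linearly at the $2N+1$ cell boundaries, and do the same with $F_0,\dots,F_N=F_{N+1},\dots,F_{2N+1}$. By (3.2) and (4.1), these functions are uniformly Lipschitz.

Along a subsequence the interpolants converge uniformly, the controls converge weak-$*$ in $L^\infty$, and $\mu$ and $s$ converge. The limit has $s\in[0,1]\setminus\{s_*\}$ and $(\mu,p)\ne0$. For $\rho=0$, condition (4.2) says that $\lambda_iq_i=M\min(\lambda_i,0)$. This relation, (3.2), and (4.1) are affine in $q$, with coefficients that converge boundedly almost everywhere. Hence the limit satisfies (4.5) and is a continuous extremal.

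We pass to the limit in (4.3). By dominated convergence, the first two sums tend to the first integral in (4.7). In the last sum, the nodes outside the interval of the cubic contribute $\int VH'\,dx$ in the limit, by (4.6).

Inside this interval, $u_i\to u(s_*)$ and $V_i\to V(s_*)$ uniformly. With $t=\frac12+(x-s_*)/\beta$ we have

$$z=u_--D(3t^2-2t^3)+O(\beta),\qquad\beta z'=-6Dt(1-t)+O(\beta).$$

These nodes therefore form a Riemann sum in $t$ with mesh at most $2h/\beta\to0$. Its limit is

$$\mu V(s_*)\int_{u_-}^{u_+}(\xi-u(s_*))\,d\xi=V(s_*)\big[H(s_*+)-H(s_*-)\big].$$

Since $\Lambda=0$ along the sequence, (4.7) gives $H_L(s)=H_R(s)$. This contradicts Theorem 4.2.

Thus $\theta\le\beta/2$ and $\ell\le C\beta$. The bound for $E$ follows from (5.1) and Lemma 3.1(i). □

With $\beta=Bh$, all stationary points have $E\asymp N^{-1/2}$, and alternative (a) of Corollary 6.3 fails for large $N$. With $\beta\le h$, alternative (b) fails. More precisely, fix the ratio $\beta/h$ and let $N\to\infty$. By (7.1) and Theorems 6.1 and 7.1, the global minimizers are first order accurate if and only if $\beta/h\le1$. Throughout that range Theorem 6.2 applies.

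**Remark 7.2** The test problem of [2] has $\gamma=1.4$, $M=1$, $u_{\rm in}=1.299/\sqrt{1.2}$, and $u_{\rm out}=0.506/\sqrt{1.2}$. Its area satisfies $A(0)=1.05$ and $A_x=0.1+3.57\,x(1-x)$, so $0<q^d<1$. By (2.1), the state $v=u_-$ solves

$$\Phi(u_{\rm out})-\Phi(u_{\rm in})+\Phi(v)-\Phi(1/v)=Q^d(1)\approx0.508 .$$

The left side increases in $v$. It is about $0.377$ at $v=u_{\rm in}$ and about $0.537$ at $v=1.5$. Hence the reference flow exists, and

$$Q^d(s_*)<\Phi(1.5)-\Phi(u_{\rm in})<0.273<0.285<Q^d(1/2).$$

Thus $s_*<1/2$, and both Assumption 2.1 and (2.2) hold.

In [2] the cubic joins the two nodes next to the shock on a grid with $200$ cells per side. Its length is $\beta=1/400$, so $\beta\le h$ means exactly $N\le200$. This is the grid size beyond which [2] reports a deterioration. The agreement is not a proof about those particular runs: their target interpolates a computed flow, and our constants are not explicit.

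## 8 Conclusions

Fitting the shock makes the discrete design problem smooth, but the target is still sampled on a moving grid. For the scheme of [2], under Assumption 2.1, every sufficiently narrow monotone smoothing leads on fine grids to one of two defects. Either the number of spurious local minimizers grows at least linearly with the number of cells, or the design is accurate to at most half order. Under (2.2), no value of the Tikhonov parameter removes this alternative.

For the cubic smoothing without regularization, first order accuracy ends exactly when the cubic becomes longer than the mean cell width. A grid that is coarse relative to the target data is therefore accurate, but it comes with many local minimizers at wrong shock locations.

Our lower bounds concern the sampled least squares objective (3.1). They do not cover smoothings that overshoot, exact integration of a discontinuous target, or other misfit functions.
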